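# Elo Under Adaptive Matchmaking: The Worst-Case Error of Online Learning from Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies the Elo rating system, and its extension to games with any number of participants, when games are played honestly but an arbitrary rule that sees the past decides who plays. For $N$ players, step size $\eta$ and $T\ge1/\eta$ games, the largest expected sup-norm error that matchmaking can produce from correct initial ratings is shown to be
$$\Theta\Big(K\sqrt{\eta\log(e\eta T/K^3)}\Big),\qquad K=\min\{N,\lfloor(\eta T)^{1/3}\rfloor\}.$$
The constants are absolute. The upper bound needs no connectivity, no cap on the ratings and no bound on the skills. If the schedule is connected on average, with spectral gap $\lambda$, the error for bounded skills and small steps is $\sqrt\eta\min\{N,\lambda^{-1/3}\}$ up to a logarithmic factor, and the exponent $1/3$ is optimal. For nonincreasing steps, the ratings converge almost surely under every matchmaker if $\eta_t\log t\to0$, and under none otherwise. The analysis rests on an energy inequality for the running maxima of the sorted partial sums of the errors.

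## I. Introduction

### A. Background and Motivation

This paper concerns learning from comparisons when the learner's own estimates decide which comparisons are made. The standard example is the Elo system [1], which is stochastic gradient ascent on the likelihood of the Bradley–Terry–Luce model [2]. Game servers pair players with similar ratings, and tutoring systems offer exercises whose rating matches the student's. Past luck therefore determines future opponents. We ask how far this feedback can move the ratings from the true skills, even though every game is honest.

Most of the theory of Elo excludes such feedback. Aldous [3] treated Elo with randomly drawn pairs as a Markov chain. Olesker-Taylor and Zanetti [4] analyzed independent pairs from a distribution with spectral gap $\lambda$ and obtained a stationary Euclidean error of order $\sqrt{\eta/\lambda}$. Their analysis caps the ratings and leaves the size of uncapped ratings open. Cortez and Tossounian [5] studied uncapped ratings under uniform pairing and proved an average error of order $\sqrt\eta$. Zanetti [6] gave tracking bounds for capped ratings in a Markovian environment. Entrywise guarantees are known for batch estimators on fixed comparison graphs; see, for example, [7].

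Real schedules depend on the ratings and change over time, as Tang, Wang and Jin [8] document. Simulations in educational measurement show that adaptive selection inflates the spread of Elo ratings [9]. The recent preprint [10] studies this effect for specific rating-based matching rules and proves, among other results, lower bounds on the variance. Shah [11] considered an adversary who also fixes the *outcomes*. For equal initial ratings, a fixed step size and enough players, the highest rating after $T$ rigged games lies between orders $T^{1/3}$ and $(T\log T)^{1/3}$. A bound that permits rigged outcomes cannot use the tendency of honest games to correct errors.

For an arbitrary matchmaker and arbitrary skills, the best guarantee known to us comes from the usual Euclidean potential. It bounds the error by $O(\eta\sqrt T)$, and it gives stability with decreasing steps when $\sum_t\eta_t^2<\infty$ [12]. No argument for general stochastic gradient methods can improve on this. In planar logistic regression with true parameter zero, a unit covariate orthogonal to the current iterate adds exactly $\eta_t^2/4$ to the squared error.

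We show that comparisons behave much better, and we determine the worst case up to absolute constants.

- **Large populations.** The error is of order $\eta^{5/6}T^{1/3}$. Matchmaking alone thus achieves the same power of $T$ as rigging the games.
- **Fixed populations.** The growth slows sharply after about $N^3/\eta$ games, at the level $N\sqrt\eta$. Afterwards the error gains only the square root of a logarithm.
- **Schedules connected on average.** The Euclidean factor $\lambda^{-1/2}$ improves to $\lambda^{-1/3}$ in the sup norm, and no further.
- **Decreasing steps.** The exact condition for convergence is $\eta_t\log t\to0$. This condition is familiar from stochastic approximation with a fixed mean field [13]. Here it is necessary and sufficient for every schedule.

The proofs use several existing ideas. We drive two rating vectors with the same games, as in [3]–[5]. We compare the iterates with an auxiliary process restarted at a late time, using the fact that a Laplacian step preserves order. That device appears in the analysis of distributed $Q$-learning by Kar, Moura and Poor [14], which extends an argument of Tsitsiklis [15]. Sorted partial sums and infinite-flow conditions are standard in consensus theory [16], [17]. Our lower bounds adapt Shah's strategy of pairing close ratings [11] to random outcomes. The new ingredient is the treatment of running maxima in Lemmas IV.3 and IV.4, which combines an excursion estimate with a truncated energy in the style of De Giorgi.

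Two restrictions should be noted. The outcome model is assumed to be correctly specified, and all players share one step size. The lower bounds concern the Elo iterate, and they do not apply to every estimator that could be computed from the same games.

Section I-B fixes notation, and Section II describes the model. Section III presents the update and the main results. Section IV develops intermediate estimates, from which Section V derives the theorems. Section VI concludes.

### B. Notation

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and sup norms, $e_i$ for the coordinate vectors, and $\mathbf 1$ for the all-ones vector. The indicator of an event is $\mathbb I(\cdot)$. We set $x_+=\max(x,0)$ and $\sigma(x)=1/(1+e^{-x})$.

For $A\subseteq\{1,\dots,N\}$ and $x\in\mathbb R^N$, define
$$p_A(x)_i=\frac{e^{x_i}\,\mathbb I(i\in A)}{\sum_{l\in A}e^{x_l}},\qquad H_A(x)=\operatorname{diag}(p_A(x))-p_A(x)p_A(x)^\top,\qquad L_A=4H_A(0).$$
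The matrix $H_A(x)$ is the Jacobian of $p_A$. The form $z^\top H_A(x)z$ is the variance of $z$ under $p_A(x)$, so $0\preceq H_A(x)\preceq I$. For $A=\{i,l\}$, the matrix $L_A$ is the edge Laplacian $(e_i-e_l)(e_i-e_l)^\top$.

We use Ville's inequality: a nonnegative supermartingale started at $m$ ever reaches $y$ with probability at most $m/y$.

## II. System Model

There are $N\ge2$ players with skills $\rho\in\mathbb R^N$. In round $t=0,1,\dots$, a set $A_t$ of at least two players competes, and a winner $J_t\in A_t$ is observed. Equivalently, a user is shown a menu $A_t$ and selects the item $J_t$.

**(M.1)**: *There is a filtration $\{\mathcal F_t\}$ such that $A_t$ and $J_t$ are $\mathcal F_{t+1}$-measurable and*
$$\mathbb P(J_t=i\mid\mathcal F_t,A_t)=p_{A_t}(\rho)_i .$$

This assumption says only that the games are honest. We call any such process $\{A_t\}$ a *matchmaker*. It may use the entire history, the skills and private randomness, and it may ignore some players forever. It is *pairwise* if $|A_t|=2$ for all $t$. We write $\mathbb E_t$ for expectation given $\mathcal F_t$ and $A_t$.

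## III. Elo Ratings: Learning Under Adaptive Matchmaking

The ratings start from a deterministic vector $X_0$ and evolve as
$$X_{t+1}=X_t+\eta_t\big(e_{J_t}-p_{A_t}(X_t)\big).\tag{1}$$
For pairwise games this is the Elo rule: a winner $i$ takes $\eta_t\sigma(X_{t,l}-X_{t,i})$ points from the loser $l$. The sum of the ratings is conserved. Skills matter only up to a common shift, so we normalize $\mathbf 1^\top\rho=\mathbf 1^\top X_0$.

**(M.2)**: *The steps $\eta_t\in(0,1]$ are deterministic and nonincreasing.*

Assumptions (M.1) and (M.2) hold throughout. The next assumption is used only in Theorem III.2.

**(M.3)**: *There is $\lambda>0$ such that $z^\top\mathbb E[L_{A_t}\mid\mathcal F_t]\,z\ge\lambda\|z\|^2$ for all $t$ and all $z\perp\mathbf 1$.*

For independent, identically distributed pairs, $\lambda$ is the spectral gap used in [4]. A matchmaker that draws a uniform pair with probability $\beta$, and otherwise acts arbitrarily, satisfies (M.3) with $\lambda=2\beta/(N-1)$.

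### A. Main Results

**Theorem III.1.** *Let $\eta_t\equiv\eta$, let $T\ge1/\eta$ be an integer, and put*
$$K=\min\{N,\lfloor(\eta T)^{1/3}\rfloor\},\qquad \Lambda=\log(e\eta T/K^3).$$

*(a) For every $\rho$, every $X_0$ and every matchmaker,*
$$\mathbb E\max_{t\le T}\|X_t-\rho\|_\infty\le\|X_0-\rho\|_\infty+124\,K\sqrt{\eta\Lambda}.$$

*(b) There are skills $\rho$ and a pairwise matchmaker such that, from $X_0=\rho$,*
$$\mathbb E\max_{t\le T}\|X_t-\rho\|_\infty\ge c\,K\sqrt{\eta\Lambda},$$
*where $c>0$ is an absolute constant. One may take $\rho=0$ whenever $\eta\Lambda<256$. This includes every case with $N\ge(\eta T)^{1/3}$.*

**Theorem III.2.** *Let $\eta_t\equiv\eta$.*

*(a) Assume (M.3), and let $M$ bound both $\|\rho\|_\infty$ and $\|X_0-\rho\|_\infty$. For $T\ge1$ and $\delta\in(0,1)$, put*
$$v=\tfrac14e^{-4M-2},\qquad \ell=\log(3NT/\delta),\qquad \varepsilon=7\sqrt{\eta\ell}\,\min\{N,(v\lambda)^{-1/3}\}.$$
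*If $\varepsilon\le1$, then with probability at least $1-\delta$,*
$$\|X_t-\rho\|_\infty\le\varepsilon+\sqrt{3/\delta}\;e^{-\eta v\lambda t/2}\,\|X_0-\rho\|\qquad\text{for all }t\le T.$$

*(b) For every $0<\lambda\le1/(N-1)$, there is a pairwise matchmaker satisfying (M.3) with the following property. From $X_0=\rho=0$, the error $\|X_t\|_\infty$ reaches $\frac1{12}\sqrt\eta\min\{N,\lambda^{-1/3}\}$ in expected time at most $24/(\eta\lambda)$.*

**Theorem III.3.** *Fix any skills, initial ratings and matchmaker.*

*(a) If $\eta_t\log t\to0$, then $X_t$ converges almost surely (a.s.). The limiting errors of players $i$ and $l$ agree whenever $\sum_t\eta_t\mathbb I(i,l\in A_t)=\infty$. In particular, $X_t\to\rho$ a.s. on the event that these pairs form a connected graph.*

*(b) If $\eta_t\log t\not\to0$, then a.s. $X_t$ has no finite limit.*

**Remark III.1.** By Theorem III.1, the error created by matchmaking vanishes uniformly in $N$ exactly when $\eta=o(T^{-2/5})$. The Euclidean bound requires $\eta=o(T^{-1/2})$.

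**Remark III.2.** Taking traces shows that every pairwise schedule has $\lambda\le2/(N-1)$. Theorem III.2(b) therefore covers all possible gaps up to a factor of two. Even when half of the games are uniformly random, the other half can create an error of order $N^{1/3}\sqrt\eta$. The optimality is over adaptive schedules, and we do not claim it for independent ones.

## IV. Intermediate Results

Fix $t_0\ge0$, with $t_0=0$ unless stated otherwise. Let $X'_t$, $t\ge t_0$, follow (1) with the same participants and winners as $X_t$, but start from $X'_{t_0}=\rho$. Write
$$X_t-\rho=Z_t+D_t,\qquad Z_t=X'_t-\rho,\qquad D_t=X_t-X'_t.$$
We call $Z_t$ the *reference error*. Both $Z_t$ and $D_t$ have coordinate sum zero. The first lemma shows that $D_t$ evolves by noiseless averaging.

**Lemma IV.1.** *We have $D_{t+1}=W_tD_t$, where*
$$W_t=I-\eta_t\int_0^1H_{A_t}(X'_t+uD_t)\,du.$$
*The norm $\|D_t\|_\infty$ is nonincreasing, and on every sample path*
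$$\sum_{t\ge t_0}\sum_{i,l}W_t(i,l)\,|D_{t,i}-D_{t,l}|<\infty.\tag{2}$$
*In particular, $D_t$ converges.*

*Proof.* Subtracting the two updates cancels the winner and gives the recursion. The matrix $W_t$ is symmetric and entrywise nonnegative. Its rows sum to one, and its diagonal entries are at least $3/4$. It therefore preserves order and does not increase the sup norm.

Let $\Phi(D)=\sum_{i,l}|D_i-D_l|$. For any matrix $W$ with these properties,
$$\begin{aligned}\Phi(WD)&\le\sum_{i\ne l}\sum_{a,b}W_{ia}W_{lb}|D_a-D_b|=\Phi(D)-\sum_i\sum_{a,b}W_{ia}W_{ib}|D_a-D_b|\\&\le\Phi(D)-\tfrac32\sum_{i,b}W_{ib}|D_i-D_b|.\end{aligned}$$
The last step keeps the terms with $a=i$ or $b=i$. Telescoping gives (2), and (2) bounds the total variation of each coordinate of $D_t$. ∎

We now study $Z_t$. Rank the players by decreasing reference error, breaking ties by index. Let $U_j(t)$ be the set of the top $j$ players, and let $S_j(t)$ be the sum of their errors, so that $S_0=S_N=0$. For $1\le j<N$, define
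$$g_j(t)=2S_j(t)-S_{j-1}(t)-S_{j+1}(t),\qquad \zeta_j(t)=\sum_{i\in U_j(t)}(Z_{t+1,i}-Z_{t,i}).$$
Thus $g_j\ge0$ is the gap between ranks $j$ and $j+1$, and $\zeta_j$ is the transfer to the top $j$ players in one round.

**Lemma IV.2.**

*(a) $|S_j(t+1)-S_j(t)|\le\eta_t$. If $g_j(t)\ge2\eta_t$, then $S_j(t+1)-S_j(t)=\zeta_j(t)$.*

*(b) $\mathbb E_t\zeta_j(t)\le0$, and $\mathbb E_te^{\theta\zeta_j(t)}\le1$ whenever $0\le\theta\le g_j(t)/\eta_t$.*

*(c) If $\eta_t\equiv\eta$, then*
$$\mathbb E\max_{t\le T}\|Z_t\|\le\eta\sqrt{8T},\qquad\sum_{t<T}\sum_j\mathbb E\big[\zeta_j(t)^2\,\mathbb I(g_j(t)\ge2\sqrt\eta)\big]\le\tfrac54\eta^2T.$$

*Proof.* (a) The sum of the errors over any fixed set of players moves by at most $\eta_t$ in a round. This gives the first claim. If $g_j(t)\ge2\eta_t$, then $U_j(t)$ still holds $j$ largest errors after the round, which gives the second.

(b) Let $\pi_j$ and $q_j$ be the masses of $U_j(t)$ under $p_{A_t}(\rho)$ and $p_{A_t}(\rho+Z_t)$, and put $\gamma_j=q_j-\pi_j$. Then
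$$\zeta_j=\eta_t\big(\mathbb I(J_t\in U_j)-q_j\big),\qquad\mathbb E_t\zeta_j=-\eta_t\gamma_j.$$
If $A_t$ lies inside $U_j$ or inside its complement, then $\zeta_j=\gamma_j=0$.

Otherwise write $\pi_j=\sigma(d)$. Adding $Z_t$ multiplies the odds of $U_j$ by a weighted mean of $e^{Z_{t,i}}$ over $A_t\cap U_j$, divided by a weighted mean over $A_t\setminus U_j$. Hence $q_j=\sigma(d+r)$ for some $r\ge g_j$, and $\gamma_j\ge0$. For $0\le\alpha\le g_j$,
$$\log\mathbb E_te^{\alpha\zeta_j/\eta_t}=\int_0^\alpha\sigma(d+u)\,du-\alpha\sigma(d+r)\le0 .$$

(c) Summation by parts gives $Z_t^\top(Z_{t+1}-Z_t)=\sum_jg_j\zeta_j$. Also $\|Z_{t+1}-Z_t\|^2\le2\eta^2$. Therefore
$$\mathbb E_t\|Z_{t+1}\|^2\le\|Z_t\|^2-2\eta\sum_jg_j\gamma_j+2\eta^2.\tag{3}$$
It follows that $\|Z_t\|^2+2\eta^2(T-t)$ is a nonnegative supermartingale up to time $T$. Ville's inequality gives $\mathbb P(\max_{t\le T}\|Z_t\|\ge y)\le2\eta^2T/y^2$, and integrating this tail proves the first bound. Summing (3) also gives
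$$\sum_{t<T}\sum_j\mathbb E[g_j\gamma_j]\le\eta T.\tag{4}$$

Since $\sigma'(d+u)\ge e^{-u}\sigma'(d)$ for $u\ge0$,
$$\gamma_j\ge\pi_j(1-\pi_j)(1-e^{-g_j})\ge\pi_j(1-\pi_j)\frac{g_j}{1+g_j}.$$
On the event $g_j\ge2\sqrt\eta$, this yields
$$\mathbb E_t\zeta_j^2=\eta^2\big(\pi_j(1-\pi_j)+\gamma_j^2\big)\le\eta^2g_j\gamma_j\Big(\frac2{g_j}+\frac1{g_j^2}\Big)\le\frac54\eta\,g_j\gamma_j.$$
The second bound now follows from (4). ∎

Lemma IV.2 says that $S_j$ is unlikely to rise while $g_j$ is large. It does not bound $g_j$ itself, because games on either side of a gap can widen it. We therefore work with the running maxima and a modified gap:
$$R_j(t)=\max_{t_0\le\tau\le t}S_j(\tau),\qquad Y_j(t)=2S_j(t)-R_{j-1}(t)-R_{j+1}(t).$$
The maxima are nondecreasing in time, so
$$Y_j(t_0)=0,\qquad Y_j(t)\le g_j(t),\qquad Y_j(t')-Y_j(t)\le2\big(S_j(t')-S_j(t)\big)\quad(t'\ge t).\tag{5}$$
Thus $Y_j$ can rise only when $S_j$ does. For a horizon $T$ and a threshold $s\ge0$, put
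$$Y^*=\sup_{j,\;t_0\le t\le T}Y_j(t),\qquad\Pi(s)=\sum_{t_0\le t<T}\sum_j\big(R_j(t+1)-R_j(t)\big)\big(Y_j(t+1)-s\big)_+.$$
The quantity $\Pi(s)$ measures the growth of the running maxima across modified gaps larger than $s$. The next lemma is deterministic.

**Lemma IV.3.** *Let $T$ be finite, and abbreviate $R_j=R_j(T)$. The following hold on every sample path.*

*(a) For $1\le k\le N$,*
$$\max_{t\le T}\|Z_t\|_\infty\le\frac{k-1}2\,Y^*+\frac{\mathbb I(k<N)}{\sqrt k}\max_{t\le T}\|Z_t\|.$$

*(b) For $1\le k<m\le\min\{2k,N\}$ and $s\ge0$,*
$$\frac{R_k}k\le\frac{R_m}m+\frac{ks}2+\sqrt{\frac{\Pi(s)}k}.$$
*The same inequality holds with $R_{N-k},R_{N-m}$ in place of $R_k,R_m$.*

*Proof.* Because the errors sum to zero,
$$\max_{t\le T}\|Z_t\|_\infty=\max\{R_1,R_{N-1}\},\qquad\max\{R_k,R_{N-k}\}\le\sqrt k\max_{t\le T}\|Z_t\|.\tag{6}$$
The arguments below are unchanged under the reflection $j\mapsto N-j$, so we treat one end only.

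(a) Evaluate $Y_j$ at a time when $S_j$ equals $R_j(T)$. This shows that $2R_j-R_{j-1}-R_{j+1}\le Y^*$. Summing twice from $R_0=0$ gives $R_k\ge kR_1-k(k-1)Y^*/2$. Apply (6) if $k<N$, and use $R_N=0$ if $k=N$.

(b) For $0\le j\le m$, define a barrier, the excess over it, and an energy:
$$b_j=\frac jmR_m+\frac s2\,j(m-j),\qquad w_j(t)=(R_j(t)-b_j)_+,\qquad Q(w)=\sum_{j=1}^m(w_j-w_{j-1})^2.$$
Then $w(t_0)=0$ and $w_0(t)=w_m(t)=0$ for $t\le T$. Also $2b_j-b_{j-1}-b_{j+1}=s$.

Write $w=w(t)$ and $w'=w(t+1)$. Convexity of $Q$ gives
$$Q(w')-Q(w)\le2\sum_{j=1}^{m-1}(2w'_j-w'_{j-1}-w'_{j+1})(w'_j-w_j).$$
We have $0\le w'_j-w_j\le R_j(t+1)-R_j(t)$. If $w'_j>w_j$, then $S_j$ reaches a new maximum at time $t+1$, and $w'_j=S_j(t+1)-b_j$. Since $w'_{j\pm1}\ge R_{j\pm1}(t+1)-b_{j\pm1}$, in that case
$$2w'_j-w'_{j-1}-w'_{j+1}\le Y_j(t+1)-s.$$
Summing over time gives $Q(w(T))\le2\Pi(s)$.

The Cauchy–Schwarz inequality, applied on each side of $k$, gives
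$$Q(w(T))\ge w_k(T)^2\Big(\frac1k+\frac1{m-k}\Big)\ge\frac{2w_k(T)^2}k.$$
Hence $R_k\le b_k+\sqrt{k\Pi(s)}$. Dividing by $k$ proves the claim. ∎

It remains to bound the two random quantities in Lemma IV.3.

**Lemma IV.4.**

*(a) For $s\ge8\eta_{t_0}$ and $T\le\infty$,*
$$\mathbb P(Y^*>s)\le N\sum_{t_0<\tau<T}e^{-s^2/(16\eta_\tau)}.$$

*(b) If $\eta_t\equiv\eta$ and $s\ge16\sqrt\eta$, then $\mathbb E\,\Pi(s)\le\eta^2Te^{-s^2/(32\eta)}$.*

*Proof.* (a) Suppose that $Y_j(t')>s$. Let $\tau$ be the first time in the unbroken run, ending at $t'$, during which $Y_j\ge s/2$. By (5) and Lemma IV.2(a),
$$Y_j(\tau)<s/2+2\eta_{t_0}\le3s/4.$$
Hence $t_0<\tau<t'$ and $S_j(t')-S_j(\tau)>s/8$.

Now fix $j$ and a deterministic $\tau$, and put $\theta=s/(2\eta_\tau)$. Stop the process $e^{\theta(S_j(t)-S_j(\tau))}$, $t\ge\tau$, at the first time when $Y_j<s/2$. Before that time $g_j\ge s/2$, so the stopped process is a supermartingale by Lemma IV.2(a) and (b). It reaches $e^{\theta s/8}$ with probability at most $e^{-s^2/(16\eta_\tau)}$. A union bound over $j$ and $\tau$ proves (a).

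(b) Put $a=s/4\ge4\sqrt\eta$. For fixed $j$, let $\nu_0=0$ and
$$\tau_n=\min\{t\ge\nu_{n-1}:Y_j(t)\ge2a\},\qquad\nu_n=\min\{t>\tau_n:Y_j(t)<a\}.$$
Call $[\tau_n,\nu_n)$ an excursion, and let $n_j$ count the excursions begun by time $T$. We first bound their number, and then the contribution of each.

Let $V(t)=(Y_j(t)-a)_+^2$. If $Y_j(t)\le a-2\eta$, then $V(t)=V(t+1)=0$. Otherwise $g_j(t)\ge2\sqrt\eta\ge2\eta$, and (5) gives
$$V(t+1)\le V(t)+4(Y_j(t)-a)_+\zeta_j(t)+4\zeta_j(t)^2.$$
The middle term has nonpositive conditional mean.

Sum the increments of $V$ over the times $t<T$ that lie outside excursions. Whether $t$ is such a time is $\mathcal F_t$-measurable. The sum is at least $a^2n_j$, because $V(\nu_{n-1})=0$, $V(\tau_n)\ge a^2$ and $V\ge0$. Lemma IV.2(c) therefore gives
$$\sum_j\mathbb E\,n_j\le\frac{5\eta^2T}{a^2}\le\frac5{16}\eta T.\tag{7}$$

For an excursion begun by time $T$, let $h_n$ be the maximum of $S_j(t)-S_j(\tau_n)$ over $\tau_n\le t\le\min\{\nu_n,T\}$. During the excursion $g_j\ge a$. Lemma IV.2 and Ville's inequality thus give
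$$\mathbb P(h_n\ge y\mid\mathcal F_{\tau_n})\le e^{-ay/\eta}.$$

A nonzero term of $\Pi(s)$ requires $Y_j(t+1)>4a$. Then $Y_j(t)>2a$, so $t$ belongs to an excursion. During the $n$th excursion, $R_j$ grows by at most $h_n$. Also $Y_j(\tau_n)<2a+2\eta\le3a$, so (5) gives $Y_j(t+1)\le3a+2h_n$. The excursion therefore contributes at most $h_n(2h_n-a)_+$ to $\Pi(s)$. The conditional mean of this quantity is at most
$$\int_{a/2}^\infty(4y-a)e^{-ay/\eta}\,dy=\Big(\eta+\frac{4\eta^2}{a^2}\Big)e^{-a^2/(2\eta)}\le\frac54\eta\,e^{-s^2/(32\eta)}.$$
Multiplying by (7) proves (b). ∎

## V. Analysis of the Elo Ratings

Section V-A treats unrestricted matchmakers with a constant step. Section V-B adds connectivity on average, and Section V-C turns to decreasing steps.

### A. Elo Ratings: Worst-Case Error

The lower bound rests on two explicit matchmakers. Both work in *bouts*, during which one pair plays repeatedly.

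**Lemma V.1.** *Let $\eta_t\equiv\eta$ and $2\le k\le N$. Suppose that either (i) $\sqrt\eta/2\le s\le1/2$, or (ii) $s\ge8$. There are skills and a pairwise matchmaker for which, from $X_0=\rho$, the error $\|X_t-\rho\|_\infty$ reaches $ks/8$ in expected time at most*
$$40\,k^3e^{4s^2/\eta}/\eta.$$
*In case (i), the skills are $\rho=0$.*

*Proof.* Only players $1,\dots,k$ take part. A bout preserves the sum of the two ratings involved. If it changes their difference from $x$ to $x'$, it therefore changes $\|X\|^2$ by $(x'^2-x^2)/2$.

*Case (i).* Take $\rho=0$. Any $k$ numbers with sum zero and pairwise distances at least $s/2$ have sum of squares at least $s^2k(k^2-1)/48$. While $\|X\|^2$ is below this value, the two closest of the $k$ ratings thus differ by less than $s/2$. Let these two play until they differ by at least $s$, and repeat.

Each bout adds at least $3s^2/8$ to $\|X\|^2$, so there are at most $1+k^3/18\le k^3/3$ bouts. At the end,
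$$\|X\|_\infty^2\ge\frac{\|X\|^2}k\ge\frac{s^2(k^2-1)}{48}\ge\Big(\frac{ks}8\Big)^2.$$

Within a bout, the difference follows $x^+=x-\eta\tanh(x/2)\pm\eta$, with a fair sign. Put $\theta=4s/\eta$. Since $s\le1/2$, we have $\cosh(4s)\ge1+8s^2\ge e^{4s^2}$. For $|x|<s$, it follows that
$$\mathbb E\cosh(\theta x^+)=\cosh(4s)\cosh\big(\theta x-4s\tanh(x/2)\big)\ge e^{2s^2}\cosh(\theta x)\ge\cosh(\theta x)+2s^2.$$
The difference never exceeds $s+2\eta$ in absolute value. Optional stopping bounds the expected length of a bout by
$$\frac{e^{\theta(s+2\eta)}}{2s^2}\le\frac{2e^4}\eta\,e^{4s^2/\eta}.$$
Multiplying by $k^3/3$ proves case (i).

*Case (ii).* Take $\rho_i=s(\frac{k+1}2-i)$ for $i\le k$, and $\rho_i=0$ otherwise. Then $\|X_0\|^2\le k^3s^2/12$. Whenever the rating of some player $i<k$ exceeds that of $i+1$ by more than $s/2$, let this pair play until the difference is at most $s/4$. The final difference is nonnegative, since one game changes it by at most $2$.

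A bout with initial difference $x_0>s/2$ lowers $\|X\|^2$ by at least $3x_0^2/8\ge\max\{x_0,3s^2/32\}$. There are thus at most $k^3$ bouts, and their initial differences sum to at most $k^3s^2/12$.

When no bout is available, the rating of player $1$ exceeds that of player $k$ by at most $(k-1)s/2$. Their skills differ by $(k-1)s$. The error is then at least $(k-1)s/4\ge ks/8$.

To bound the length of a bout, put $\psi(x)=\exp(-(s+2)(x-s-1)/\eta)$. The weaker player wins with probability at least $e^{-s}/2$, and such a win lowers $x$ by at least $\eta$. Hence
$$\mathbb E\psi(x^+)\ge\tfrac12e^2\psi(x)\ge3\psi(x).$$
The mean increment of $x$ is $2\eta(\sigma(s)-\sigma(x))$. This is at most $2\eta$ always, and at most $-\eta e^{-s}$ when $x>s+1$. Since $\psi(x)\ge1$ for $x\le s+1$, the function $x-2\eta\psi(x)$ has mean increment at most $-\eta e^{-s}$ throughout the bout. It is bounded below by $-2\psi(0)$.

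The expected length of the bout is therefore at most $e^s(x_0+2\psi(0))/\eta$. Summing over bouts and using $s\ge8$, the expected total time is at most
$$\frac{k^3e^s}\eta\Big(\frac{s^2}{12}+2e^{(s+1)(s+2)/\eta}\Big)\le\frac{k^3e^{2s^2/\eta}}\eta.\qquad∎$$

**Proof of Theorem III.1.** (a) By Lemma IV.1, $\|X_t-\rho\|_\infty\le\|X_0-\rho\|_\infty+\|Z_t\|_\infty$. It remains to bound the reference error.

For each power of two $k<K$, including $k=1$, apply Lemma IV.3(b) with
$$m=\min\{2k,K\},\qquad s_k=16\sqrt{\eta\log(e\eta T/k^3)}.$$
Since $k^3\le\eta T$, Lemma IV.4(b) applies and gives $\mathbb E\,\Pi(s_k)\le\eta k^3$. Moreover,
$$\log(e\eta T/k^3)=\Lambda+3\log(K/k)\le3\Lambda K/k.$$
Jensen's inequality now yields
$$\frac{\mathbb ER_k}k-\frac{\mathbb ER_m}m\le9k\sqrt{\eta\log(e\eta T/k^3)}\le9\sqrt{3kK\eta\Lambda}.$$
Summing this geometric series gives $\mathbb ER_1\le\mathbb ER_K/K+54K\sqrt{\eta\Lambda}$.

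If $K=N$, then $R_K=0$. Otherwise $\eta T<8K^3$, and (6) with Lemma IV.2(c) gives
$$\mathbb ER_K/K\le\eta\sqrt{8T/K}\le8K\sqrt\eta.$$
In both cases $\mathbb ER_1\le62K\sqrt{\eta\Lambda}$. The reflected argument bounds $\mathbb ER_{N-1}$ by the same amount, and (6) completes the proof of (a).

(b) Let $\mathcal E_\rho(T)$ be the supremum of $\mathbb E\max_{t\le T}\|X_t-\rho\|_\infty$ over pairwise matchmakers, with $X_0=\rho$. Restart the reference process at times $0,T,2T,\dots$. After shifting the filtration, each restarted process satisfies (M.1). Lemma IV.1 therefore gives
$$\mathcal E_\rho(nT)\le n\,\mathcal E_\rho(T)\qquad\text{for every integer }n\ge1.\tag{8}$$

Put $k=\max\{K,2\}$ and $s_0=\frac12\sqrt{\eta\Lambda}$. Set $s=1/2$ if $1/2<s_0<8$, and $s=s_0$ otherwise. Then $s_0/16\le s\le s_0$, and Lemma V.1 applies. It applies in case (i) whenever $\eta\Lambda<256$.

The expected time to reach the error $ks/8$ is at most
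$$40\,(2K)^3e^\Lambda/\eta=320\,eT\le1000\,T.$$
By Markov's inequality, $\mathcal E_\rho(2000T)\ge ks/16\ge K\sqrt{\eta\Lambda}/512$. Inequality (8) proves (b). ∎

**Remark V.1.** Part (a) extends to changing skills. Suppose that round $t$ uses an $\mathcal F_t$-measurable vector $\rho_t$, and define the reference error by
$$Z_0=0,\qquad Z_{t+1}=Z_t+\eta\big(e_{J_t}-p_{A_t}(\rho_t+Z_t)\big).$$
Lemmas IV.2–IV.4 are unchanged, since their estimates do not involve the skills. The remainder $D_t=X_t-\rho_t-Z_t$ satisfies $D_{t+1}=W_tD_t-(\rho_{t+1}-\rho_t)$. The bound thus holds with the additional term $\mathbb E\sum_{t<T}\|\rho_{t+1}-\rho_t\|_\infty$.

### B. Elo Ratings: Connectivity on Average

Connectivity controls the Euclidean error, and Lemma IV.3(a) converts that control into a smaller sup-norm bound.

**Proof of Theorem III.2.** (a) Let $\nu$ be the first time at which $\|Z_t\|_\infty>1$. For $t<\nu$, every point $x$ on the segments $[\rho,X'_t]$ and $[X'_t,X_t]$ has $\|x\|_\infty\le2M+1$. At such a point, $p_A(x)_i\ge e^{-4M-2}/|A|$ for $i\in A$. A variance is a minimum over centerings, so
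$$H_A(x)\succeq vL_A.\tag{9}$$

We first bound $\|Z_t\|$. Fix $t<\nu$, and put
$$y=Z_t^\top L_{A_t}Z_t\le4,\qquad f(\alpha)=\log\sum_ip_{A_t}(\rho)_i\,e^{\alpha Z_{t,i}}.$$
Then $f(0)=0$ and $f'(1)=Z_t^\top p_{A_t}(X'_t)$. By (9), $f''\ge vy$ on $[0,1]$. Using $f(1/2)\le f'(1/2)/2$, we obtain
$$\mathbb E_t\exp\frac{Z_t^\top(Z_{t+1}-Z_t)}{2\eta}=e^{f(1/2)-f'(1)/2}\le e^{-vy/4}\le1-\frac{vy}8.$$

Let $\Gamma_t=\exp(\|Z_t\|^2/(4\eta))$. Averaging over $A_t$ and applying (M.3) gives
$$\mathbb E[\Gamma_{t+1}\mid\mathcal F_t]\le\Gamma_t\exp\Big(\frac\eta2-\frac{v\lambda\|Z_t\|^2}8\Big)\le\Gamma_t+e^{1/(v\lambda)}.$$
The last inequality holds because the exponent is positive only when $\Gamma_t<e^{1/(v\lambda)}$, and $e^{\eta/2}<2$.

Apply Ville's inequality to $\Gamma_{\min(t,\nu)}+(T-t)e^{1/(v\lambda)}$. Since $v\lambda\le1$ and $\ell\ge\log(6T/\delta)\ge1$, with probability at least $1-\delta/3$,
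$$\max_{t\le\min(T,\nu)}\|Z_t\|^2\le4\eta\Big(\frac1{v\lambda}+\ell\Big)\le\frac{8\eta\ell}{v\lambda}.$$
By Lemma IV.4(a), also $Y^*\le8\sqrt{\eta\ell}$ with probability at least $1-\delta/3$.

On these two events, apply Lemma IV.3(a) at the horizon $\min(T,\nu)$, with $k=\lceil\min\{N,(v\lambda)^{-1/3}\}\rceil$. It gives
$$\max_{t\le\min(T,\nu)}\|Z_t\|_\infty\le(4+\sqrt8)\sqrt{\eta\ell}\,\min\{N,(v\lambda)^{-1/3}\}\le\varepsilon\le1.$$
Consequently $\nu>T$, and $\|Z_t\|_\infty\le\varepsilon$ for all $t\le T$.

It remains to bound $D_t$. Since $0\preceq W_t\preceq I$, inequality (9) gives, for $t<\nu$,
$$\|D_{t+1}\|^2\le D_t^\top W_tD_t\le\|D_t\|^2-\eta v\,D_t^\top L_{A_t}D_t.$$
By (M.3), the process $e^{\eta v\lambda t}\|D_t\|^2$, stopped at $\nu$, is a supermartingale. With probability at least $1-\delta/3$, it never exceeds $3\|D_0\|^2/\delta$. Combining the three events proves (a).

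(b) Put $\beta=\lambda(N-1)/2\le1/2$ and $k=\min\{N,\lfloor\lambda^{-1/3}\rfloor+1\}$. Then $k\ge2$, $k\ge\min\{N,\lambda^{-1/3}\}$ and $\lambda k^3\le8$. With probability $\beta$, play a uniformly random pair. Otherwise play the two closest ratings among players $1,\dots,k$. This rule satisfies (M.3).

Let $B=k\sqrt\eta/12$, and let $\tau$ be the first time at which $\|X_t\|_\infty\ge B$. Consider $V_t=\sum_{i\le k}X_{t,i}^2$ for $t<\tau$.

The closest pair has difference $|x|\le2B/(k-1)\le\sqrt\eta/3$. Its game increases $V_t$ in expectation by
$$\tfrac12\big[(x-\eta\tanh(x/2))^2+\eta^2-x^2\big]\ge\tfrac12(\eta^2-\eta x^2)\ge\tfrac49\eta^2.$$

In any game, a participant's mean increment has absolute value at most $\eta B/2$. The participant's squared rating therefore falls by at most $\eta B^2$ in expectation. A uniform pair contains $2k/N$ of the first $k$ players on average. Altogether,
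$$\mathbb E[V_{t+1}-V_t\mid\mathcal F_t]\ge\tfrac29\eta^2-\lambda k\eta B^2\ge\tfrac16\eta^2.$$
Up to and including time $\tau$, we have $V_t\le k(B+\eta)^2\le k^3\eta/2$. Optional stopping gives $\mathbb E\tau\le3k^3/\eta\le24/(\eta\lambda)$. ∎

### C. Elo Ratings: Decreasing Steps

**Proof of Theorem III.3.** (a) For every $s>0$, the hypothesis makes $\sum_te^{-s^2/(16\eta_t)}$ finite. Start the reference process at a large time $t_0$. By Lemma IV.4(a), and Lemma IV.3(a) with $k=N$, the probability that
$$\sup_{t\ge t_0}\|Z_t\|_\infty\le Ns/2\tag{10}$$
tends to one as $t_0\to\infty$. Almost surely, then, every rational $s>0$ has a starting time for which (10) holds.

Fix such a path, together with $s$ and $t_0$. By Lemma IV.1, $D_t$ converges. Each coordinate of $X_t=\rho+Z_t+D_t$ therefore has asymptotic oscillation at most $Ns$. Since $s$ is arbitrary, $X_t$ converges.

On this path, $X_t$ and $X'_t$ are bounded. Hence there is $c'>0$ such that $W_t(i,l)\ge c'\eta_t\mathbb I(i,l\in A_t)$ for $i\ne l$. If $\sum_t\eta_t\mathbb I(i,l\in A_t)=\infty$, then (2) forces $D_{t,i}$ and $D_{t,l}$ to have the same limit. The limiting errors of $i$ and $l$ then differ by at most $Ns$ for every $s$, so they agree. If such pairs connect all players, all limiting errors agree. They sum to zero, and so they vanish.

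(b) There are $c_0>0$ and times $t_n\to\infty$ with $\eta_{t_n}\ge c_0/\log t_n$. Call a round *marked* if the participant with the largest index wins. Under any matchmaker, a round is marked with conditional probability at least
$$p_0=\min_{A,\;i\in A}p_A(\rho)_i\in(0,1/2].$$

Put $m_n=\lfloor\log t_n/(2\log(1/p_0))\rfloor$. For large $n$, the interval $[t_n/2,t_n]$ contains at least $t_n/(3m_n)$ disjoint blocks of $m_n$ rounds. Given the past, each block is entirely marked with probability at least $t_n^{-1/2}$. The probability that some block is entirely marked thus tends to one. Hence, a.s., this happens for infinitely many $n$.

Suppose that $X_t$ has a finite limit on such a path. Then $p_A(X_t)_i\ge c'>0$ for all $t$, all $A$ and all $i\in A$. A marked round increases $\sum_iiX_{t,i}$ by
$$\eta_t\sum_{i\in A_t}p_{A_t}(X_t)_i\,(J_t-i)\ge c'\eta_t.$$
By (M.2), an entirely marked block increases this sum by at least $c'c_0m_n/\log t_n$. That amount stays bounded away from zero as $n\to\infty$, which contradicts convergence. ∎

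## VI. Conclusion

The paper has determined, up to absolute constants, how much error adaptive matchmaking can create in Elo ratings when the games are honest. The error grows as $\eta^{5/6}T^{1/3}$ until it reaches order $N\sqrt\eta$, and afterwards it gains only the square root of a logarithm. Games with many participants give the matchmaker no more power, up to constants, than games between two. Connectivity on average limits the amplification to $\lambda^{-1/3}$, up to a logarithmic factor. The step-size condition for convergence is the same for every matchmaker.

Several questions remain. The constants in Theorem III.1 are far from optimal, and we have not identified the worst case for each individual skill vector. The analysis uses conservation of the total rating, so systems with player-dependent steps need a different argument. It would also be useful to characterize the covariate families for which stochastic gradient methods, like Elo, beat the Euclidean bound $\eta\sqrt T$ under every adaptive design.
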